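# Boosting as a Markov decision process: the exact price of myopia in AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busa-Fekete and Kégl select AdaBoost's base classifiers with a stateless bandit, and ask whether a Markov decision process would be the better model. We determine how much myopic selection loses in this process, for binary classification. Let $V_T$ be the largest decrease of the logarithm of the exponential loss that any sequence of $T$ AdaBoost steps achieves. When $V_T=o(T)$, the worst-case fraction of $V_T$ that greedy AdaBoost collects in $\tau T$ rounds tends to exactly
$$\varphi(\tau)=1-(1+5\tau/4)^{-1/5}.$$
Thus planning can gain a factor $6.679\ldots$ at equal horizon. Our main result is the lower bound. It uses decision stumps on training sets of at least exponential size, and it also applies to lookahead of any depth $o(T)$ and to every policy with vanishing regret against the best current edge. These policies need about $\frac45T(\varepsilon^{-5}-1)$ rounds to collect $(1-\varepsilon)V_T$. In contrast, a policy that remembers the signs of its coefficients needs only $O((T+V_T)\varepsilon^{-1}\log^2(1/\varepsilon))$ ordinary AdaBoost steps. For $V_T=O(T)$ this is optimal, up to the logarithms, among boosters that see the features only through one base learner call per round.

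## 1 Introduction

Each choice of a base classifier in AdaBoost changes the example weights, and hence the value of every later choice. Full search ignores this effect, and so does a bandit that learns to imitate full search. We measure what this costs, and show which use of the state repairs it.

### 1.1 AdaBoost reminder

Let $D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be a training set with labels $\pm1$. Let $h_1,\dots,h_d$ be $\pm1$-valued base classifiers, none of which is right on all examples or wrong on all examples. Write $z_{ij}=y_ih_j(\mathbf x_i)$. For a vector $\mathbf a\in\mathbb R^d$ of signed coefficients, put
$$F(\mathbf a)=\log\frac1n\sum_{i=1}^n e^{-\mathbf a\cdot\mathbf z_i},\qquad w_i\propto e^{-\mathbf a\cdot\mathbf z_i},\qquad \gamma_j=\sum_iw_iz_{ij}=-\partial_jF(\mathbf a).$$
Here $\mathbf w$ is a probability vector and $\gamma_j$ is the *edge* of $h_j$. The function $F$ is convex, and the training error is at most $e^{F(\mathbf a)}$.

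AdaBoost [6] starts at $\mathbf a=\mathbf 0$. A *step* on $j$ adds $\alpha=\operatorname{artanh}\gamma_j$ to $a_j$. This makes the edge of $h_j$ zero and decreases $F$ by
$$r(\gamma_j)=-\log\sqrt{1-\gamma_j^2}=\log\cosh\alpha .$$

### 1.2 Base learning

Given weights, the *base learner* returns a classifier of largest absolute edge. *Greedy* AdaBoost always steps on that classifier. Our upper bounds hold for every finite base class. Our lower bounds use decision stumps on binary features.

## 2 Planning the training of AdaBoost

### 2.1 Motivation, related work

LazyBoost [4] searches a random set of features in each round. Busa-Fekete and Kégl [2] let an adversarial bandit choose the set, with reward $\min(1,r(\gamma))$. Their analysis uses weak regret, which evaluates alternative arms along the weights that the algorithm itself produced. They close by pointing out that boosting has a state and suggesting Markov decision processes (MDPs). The benchmark is then the best sequence of actions evaluated along its own trajectory, as in policy regret [1].

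The closest earlier work is by Mukherjee, Rudin and Schapire [9]. They show that greedy AdaBoost comes within $\varepsilon$ of the exponential loss of any ensemble of $\ell_1$ norm $B$ in $O(B^6/\varepsilon^5)$ rounds. Theorem 1 below is their argument, applied to a plan and with the constants retained. Our main contribution, Theorem 2, shows that the resulting bound on the logarithm of the loss is exact, including its constants, and that lookahead does not improve it.

For squared loss, the corresponding greedy method is matching pursuit. There the analogous argument [3] is not tight, and the sharp exponent is different [7].

The variant AdaBoost.S of [9] has rate $O(B^2/\varepsilon)$, but it rescales the whole ensemble, which is not an action of the MDP. Our policy changes only the choice of classifier. Its preference for backward steps is borrowed from the recursive greedy algorithm [8] and the stagewise lasso [11]. Theorem 4 uses independent decoy classifiers, in the spirit of the lower bounds in [5, 10].

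### 2.2 The formal setup

The *boosting MDP* has state $\mathbf a$ and one action for each base classifier. Action $j$ performs the step on $j$ and earns $r(\gamma_j)$. The total reward after $t$ rounds is
$$G^{(t)}=-F(\mathbf a^{(t)}).$$
A *plan* is a sequence of actions, and $V_T$ is the largest total reward of a plan of length $T$ started at $\mathbf 0$. We make no weak learnability assumption. All edges in our lower bounds tend to zero, so clipping the reward as in [2] would not affect them.

### 2.3 Myopic policies

Let $\gamma_{(k)}^{(s)}$ be the $k$th largest absolute edge in round $s$, and let $r^{(s)}$ be the reward earned in that round. Define
$$\operatorname{Reg}_k(t)=\sum_{s\le t}\max\bigl\{0,\ r(\gamma_{(k)}^{(s)})-r^{(s)}\bigr\}.$$
Fix $\tau>0$. Consider training sets indexed by $T$, with one run of $\lfloor\tau T\rfloor$ rounds on each. We call the runs *myopic* if
$$\operatorname{Reg}_k(\lfloor\tau T\rfloor)=o(V_T)\quad\text{for some }k=o(T).$$
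Greedy AdaBoost is myopic under any tie-breaking rule. So is any bandit that tracks the best current reward with regret $o(V_T)$.

A policy has *lookahead $k$* if in every round it takes the first action of an optimal plan, of some length between $1$ and $k$, from the current state. It may use full knowledge of the data and unlimited computation.

### 2.4 A stateful policy

Call $j$ *reversible* if $a_j\gamma_j<0$, so that a step on $j$ goes against its present coefficient.

**Backtrack**$(\varepsilon)$. Set $J=\lceil\log_2(32/\varepsilon)\rceil$, $\vartheta=1/(8J)$ and $\rho=1/2$. In each round:

1. Call the base learner, and let $g$ be the largest absolute edge. If $g=0$, stop.
2. While $g<\rho$ and no reversible $j$ has $|\gamma_j|\ge\vartheta\rho$, halve $\rho$.
3. If $g\ge\rho$, step on the returned classifier (an *advance*). Otherwise step on a reversible $j$ with $|\gamma_j|\ge\vartheta\rho$ (a *retreat*).

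Reversible classifiers are already in the ensemble, so finding them requires no base learner call.

### 2.5 Convergence results

**Theorem 1** (after [9]). *On every training set, greedy AdaBoost satisfies*
$$G^{(t)}\ge V_T\left(1-\Bigl(1+\frac{5t}{4T+2V_T}\Bigr)^{-1/5}\right)\qquad\text{for all }t,T\ge1 .$$

**Theorem 2** (main result). *For every $\tau,\eta>0$ there is a sequence of training sets, indexed by $T$, with $O(T)$ binary features, decision stumps as base classifiers, and $V_T=\Theta(1)$, such that:*

*(a) all myopic runs satisfy $\displaystyle\limsup_{T\to\infty}G^{(\lfloor\tau T\rfloor)}/V_T\le\varphi(\tau)+\eta$;*

*(b) all runs with lookahead $k=o(T)$ are myopic.*

The two theorems match when $V_T=o(T)$. At equal horizon the worst-case ratio is
$$\varphi(1)=1-(4/9)^{1/5}=0.1497\ldots,$$
and $\varphi(\tau)=1-\varepsilon$ at $\tau=\frac45(\varepsilon^{-5}-1)$.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. On every training set and for every $T$,* Backtrack$(\varepsilon)$ *reaches total reward $(1-\varepsilon)V_T$ within*
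$$O\bigl((T+V_T)\,\varepsilon^{-1}\log^2(1/\varepsilon)\bigr)$$
*rounds. The implied constant is absolute.*

A *black-box booster* knows the labels, calls the base learner with arbitrary weights, and sees only the predictions of the returned classifiers on the training set. It may be randomized, and it outputs any linear combination $\mathbf a$ of the returned classifiers. Backtrack is such a booster.

**Theorem 4.** *Let $\tau\ge2$ and $\eta>0$. For all large $T$ there is a random training set with binary features, and an exact stump learner with random tie-breaking, with the following property. For every black-box booster making at most $\tau T$ calls, with probability at least $1-\eta$ we have $V_T=\Theta(1)$ and*
$$-F(\mathbf a)\le(1-1/\tau+\eta)V_T .$$

Theorems 2 and 4 are proved in Section 3, and Theorems 1 and 3 in the Appendix.

## 3 Synthetic datasets

The hard datasets are mixtures of increasingly rare components. A myopic policy improves the loss on the component that currently carries the weight, using features that hurt all rarer components. The weight therefore moves from each component to the next. Meanwhile a hidden group of features would help on all components together. Their edges always stay slightly below the best, and their negative correlations pay off only after a number of steps proportional to $T$.

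### 3.1 Pool datasets

Fix the following data, independently of $T$:

- finitely many *pools* $p$, with lengths $\lambda_p>0$;
- finitely many *components* $c$, with probabilities $\pi_c>0$;
- for each pair $(c,p)$, a real *level* $\mu_{cp}$ and a type, *free* or *pinned*;
- a scale $\Lambda>0$.

Put $\sigma=\Lambda/\sqrt T$. Pool $p$ has $N_p=\lceil\lambda_pT\rceil$ coordinates. To draw a sign vector $\mathbf z$, first draw a component $c$ and then draw the pools independently. In a free pool, the coordinates are i.i.d. with mean $\sigma\mu_{cp}+O(1/T)$. A pinned pool is uniform over the sign vectors with one prescribed average, equal to $\sigma\mu_{cp}+O(1/T)$.

Draw a uniform label $y$ independently, and let the features be $\mathbf x=y\mathbf z$. We use the $O(1/T)$ freedom, and perturb the $\pi_c$ by $O(1/T)$, to make all probabilities rational. The distribution is then uniform on a finite multiset, which is our training set.

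Up to sign, the stumps are the features and the constant classifier. The constant has edge zero in every reachable state, so choosing it does nothing. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may depend on the fixed data. We write
$$\bar a_p=\frac1{N_p}\sum_{j\in p}a_j,\qquad A_p=\frac1{\sigma T}\sum_{j\in p}a_j .$$
Under the weights of state $\mathbf a$, component $c$ has probability $\theta_c\propto\pi_c\prod_pZ_{cp}$, where $Z_{cp}=\mathbb E[\exp(-\sum_{j\in p}a_jz_j)\mid c]$. The pools remain independent given $c$.

**Lemma 5.** *Fix $C$. Uniformly over $\|\mathbf a\|_\infty\le C/\sqrt T$, for $j\in p$,*
$$\mathbb E_{\mathbf w}[z_j\mid c]=\sigma\mu_{cp}-a_j+\chi\bar a_p+O(1/T),\tag{1}$$
$$\log Z_{cp}=\tfrac12\sum_{j\in p}a_j^2-\Lambda^2\Bigl(\mu_{cp}A_p+\chi\frac{A_p^2}{2\lambda_p}\Bigr)+o(1),\tag{2}$$
*where $\chi=1$ if $(c,p)$ is pinned and $\chi=0$ otherwise. Moreover, $\operatorname{Cov}_{\mathbf w}(z_i,z_j)=O(1/T)$ for all coordinates $i\ne j$.*

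*Proof.* In a free pool with original mean $m$, the weighted mean is $\tanh(\operatorname{artanh}m-a_j)$. This gives (1).

In a pinned pool, exchanging coordinates $i$ and $j$ shows that, given $c$,
$$\mathbb E_{\mathbf w}z_i-\mathbb E_{\mathbf w}z_j=-2\Pr\nolimits_{\mathbf w}(z_i\ne z_j)\tanh(a_i-a_j).$$
Every admissible vector has $N_p/2+O(\sqrt T)$ coordinates different from $z_i$. Exchanging two other coordinates changes its weight by a factor $1+O(T^{-1/2})$. Hence $\Pr_{\mathbf w}(z_i\ne z_j)=1/2+O(T^{-1/2})$ for every $j\ne i$. The displayed difference is therefore $a_j-a_i+O(1/T)$, and averaging over the pool gives (1).

The gradient of $\log Z_{cp}$ is minus the conditional mean. Integrating (1) along the segment from $\mathbf 0$ to $\mathbf a$ gives (2), with error $O(\|\mathbf a\|_1/T)=o(1)$.

Conditioning a pinned pool on $z_i$ leaves a pinned pool with one coordinate fewer. Its prescribed average and its mean coefficient change by $O(1/T)$. By (1), covariances given $c$ are thus $O(1/T)$. All conditional means are $O(T^{-1/2})$, so mixing over $c$ adds another $O(1/T)$. ∎

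**Lemma 6.** *Along any run of $O(T)$ rounds, all coefficients and edges are $O(T^{-1/2})$. A step changes the edge of any other coordinate by $O(T^{-3/2})$. In particular, $V_T=O(1)$.*

*Proof.* While Lemma 5 applies, a step on $j\in p$ sets
$$a_j\leftarrow\sum_c\theta_c(\sigma\mu_{cp}+\chi_{cp}\bar a_p)+O(1/T).\tag{3}$$
Let $E_t$ be $\sigma(1+\max|\mu_{cp}|)$ plus the largest $|\bar a_p|$ over all pools up to round $t$. By (3), for large $T$,
$$\|\mathbf a^{(t+1)}\|_\infty\le E_t,\qquad E_{t+1}\le(1+2/\min_pN_p)E_t.$$
For $t=O(T)$ this gives $E_t\le C/\sqrt T$, where $C$ does not depend on the error constants of Lemma 5. By induction, that lemma applies throughout with this $C$. The second claim follows from $\partial\gamma_i/\partial a_j=-\operatorname{Cov}_{\mathbf w}(z_i,z_j)$. ∎

### 3.2 Lookahead is myopic

**Lemma 7.** *On a pool dataset, every run of $O(T)$ rounds with lookahead $k=o(T)$ has $\operatorname{Reg}_k=o(1)$.*

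*Proof.* Let $j_1,\dots,j_{k'}$, with $k'\le k$, be the optimal plan used in some round, and suppose $|\gamma_{j_1}|<\gamma_{(k)}$. Some coordinate $j'$ outside the plan has $|\gamma_{j'}|\ge\gamma_{(k)}$. Compare the plan with $j',j_2,\dots,j_{k'}$, and let $\mathbf e$ be the difference between their coefficient vectors as they proceed.

After a step on $j$, the value of $a_j$ is determined by the other coefficients through $\gamma_j=0$. Its partial derivatives are $-\operatorname{Cov}_{\mathbf w}(z_i,z_j)/\operatorname{Var}_{\mathbf w}(z_j)=O(1/T)$. So each common step on $j$ resets $|e_j|$ to $O(\|\mathbf e\|_1/T)$. The maximum $D$ of $\|\mathbf e\|_1$ therefore satisfies
$$D\le O(T^{-1/2})+O(k/T)D,$$
which gives $D=O(T^{-1/2})$.

Before each common step on $j$, except the first repetition of $j_1$, we have $|e_j|=O(T^{-3/2})$. The two edges then differ by $O(T^{-3/2})$ and the two rewards by $O(T^{-2})$. These differences total $o(1/T)$. At the first repetition of $j_1$, if there is one, the original plan has edge $O(kT^{-3/2})$ by Lemma 6. It earns $o(1/T)$ there, while the other plan earns at least zero.

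Optimality of the original plan now gives $r(\gamma_{j_1})\ge r(\gamma_{(k)})-o(1/T)$, uniformly over rounds. Summing proves the lemma. ∎

### 3.3 A hidden plan

**Lemma 8.** *Suppose there are $K$ components, and a pool $P$ of length $\lambda<1$ is pinned in all of them, at levels $0\le m_c\le m_1\le1/2$. Suppose that for some $\kappa>0$,*
$$\log(\pi_1/\pi_c)\ge\Lambda^2(m_1-m_c+\kappa)\qquad(c\ne1),$$
*and that $m=m_1(1-Ke^{-\Lambda^2\kappa})$ is positive. Then*
$$\liminf_{T\to\infty}V_T\ge2\Lambda^2m^2(1-\lambda)^2 .$$

*Proof.* Step cyclically through the $N=N_P$ coordinates of $P$. As long as $A_P\le1$, equation (2) gives
$$\theta_c/\theta_1=(\pi_c/\pi_1)\,e^{\Lambda^2(m_1-m_c)A_P+o(1)}\le e^{-\Lambda^2\kappa+o(1)}\qquad(c\ne1).$$
Let $b_s$ be the coefficient assigned in round $s$, with $b_s=0$ for $s\le0$. For large $T$, equation (3) gives
$$b_s\ge\sigma m+\frac1N\sum_{s'=s-N}^{s-1}b_{s'} .$$
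By induction, $b_s\ge2\sigma ms/(N+1)$. So either $A_P$ exceeds $1$ in some round, or after $T$ rounds it is at least $2m(1-\lambda)-o(1)$. In both cases the step sizes satisfy
$$\sum_s|\alpha_s|\ge\sigma T\bigl(2m(1-\lambda)-o(1)\bigr).$$
The total reward is $(1+o(1))\sum_s\alpha_s^2/2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.4 Proof of Theorem 2

**The dataset.** Fix a small mesh $\delta>0$, and put
$$g(u)=\tfrac12(1+u)^{-3/2},\qquad g_c=g(c\delta),\qquad d_c=g_{c+1}-g_{c+2}.$$
Choose the remaining constants in this order:

1. an integer $S$ with $\sum_{c=1}^S\delta/g_c>\tau$;
2. a small $\lambda>0$;
3. $0<\nu<g_{S+2}$ with $3\nu<g_c-g_{c+1}$ for all $c\le S+1$, and $\kappa=\lambda\nu g_{S+1}/2$;
4. a tolerance $\zeta>0$, sufficiently small in terms of the above;
5. a sufficiently large $\Lambda$.

Constants in $O(\zeta)$ will depend only on $\delta$ and $S$. There are components $1,\dots,S+1$ and the following pools, where $u=1,\dots,S$.

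| Pool | Length | In component $c\le u$ | In component $c>u$ |
|---|---|---|---|
| $U_u$ | $\delta/g_u$ | free, level $g_u$ | pinned, level $-g_{c+1}$ |
| $W_u$ | $\lambda$ | free, level $g_{u+1}+2\nu$ | free, level $g_{u+1}+\nu$ |

One further pool $P$, of length $\lambda$, is pinned at level $g_{c+1}$ in every component $c$. The component probabilities are defined by
$$\log\frac{\pi_c}{\pi_{c+1}}=\Lambda^2(\ell_c+\kappa),\qquad \ell_c=\Bigl(g_{c+2}+\frac{g_c}2\Bigr)\delta-(c-1)\delta\,d_c .$$

**The value of the best plan.** We claim that $\ell_c\ge d_c$. Put $v=\delta/(1+(c+1)\delta)$. Convexity of $g$ gives $d_c\le\frac32vg_{c+1}$. Together with $g_c\ge g_{c+1}$, this yields
$$\Bigl(g_{c+2}+\frac{g_c}2\Bigr)\delta\ \ge\ \tfrac32(1-v)g_{c+1}\delta\ \ge\ \tfrac32(1-2v)g_{c+1}\delta\ \ge\ d_c\bigl(1+(c-1)\delta\bigr),$$
which is the claim. Summing it shows that Lemma 8 applies with $m_c=g_{c+1}$. Hence
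$$\liminf_{T\to\infty}V_T\ge\frac{\Lambda^2}2\Bigl(2g_2(1-\lambda)\bigl(1-(S+1)e^{-\Lambda^2\kappa}\bigr)\Bigr)^2.\tag{4}$$
With Lemma 6 this gives $V_T=\Theta(1)$, and Lemma 7 proves part (b).

**The component weights.** Let $D_c=\Lambda^{-2}\log(\theta_{c+1}/\theta_c)$. Components $c$ and $c+1$ differ only on $U_1,\dots,U_c$, $W_c$ and $P$. By (2),
$$D_c=-\ell_c-\kappa-d_c\sum_{u<c}A_{U_u}+q_c(A_{U_c})+\nu A_{W_c}+d_cA_P+o(1),\tag{5}$$
where
$$q_c(A)=(g_{c+2}+g_c)A-\frac{g_cA^2}{2\delta}.$$
The function $q_c$ increases on $[0,\delta]$, and $q_c(\delta)-(c-1)\delta d_c=\ell_c$.

**The path of a myopic run.** Fix myopic runs, so that $\operatorname{Reg}_k=o(1)$ with $k=o(T)$. Call a round *bad* if its absolute edge is below $\gamma_{(k)}-\sigma\nu/4$, and *good* otherwise. A bad round adds at least $\sigma^2\nu^2/32$ to the regret, so there are $o(T)$ bad rounds.

Order the pools as $U_1,W_1,\dots,U_S,W_S$. The *current* pool is the first one with at least $k$ coordinates that have never been selected. It exists throughout the run, by the choice of $S$. Earlier pools are *completed*.

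Call a coordinate *exceptional* once it is selected in a bad round, or if it is still unselected when its pool is completed. There are $o(T)$ exceptional coordinates. By Lemma 6 they contribute $o(1)$ to each $A_p$.

We prove by induction on the round that the non-exceptional coordinates satisfy the following two conditions.

- **(I1)** Those in completed pools have been selected once, those in the current pool at most once, and all others never.
- **(I2)** A selected coordinate of $U_u$ has $|a_j/\sigma-g_u|\le\zeta$. A selected coordinate of $W_u$ has $a_j/\sigma\in[g_{u+1}+\nu-\zeta,\ g_{u+1}+2\nu+\zeta]$.

Assume both before some round. Then completed pools have $A_{U_u}=\delta+O(\zeta)$ and $\nu A_{W_u}\ge2\kappa$. The current pool has $A_p\ge-o(1)$, and also $A_p\le\delta+O(\zeta)$ if it is some $U_u$. All later pools, and $P$, have $A_p=o(1)$. Substituting into (5), and using $\ell_c>0$, gives
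$$D_c\ge\kappa/2\ \text{ if $W_c$ is completed},\qquad D_c\le-\kappa/2\ \text{ if $W_c$ comes after the current pool}.$$

So all but $Se^{-\Lambda^2\kappa/2}$ of the weight lies on component $c$ when $U_c$ is current, and on components $c$ and $c+1$ when $W_c$ is current. For non-exceptional coordinates, the conditional means (1) are at most an absolute constant times $\sigma$. We chose $\Lambda$ last, so we may assume that ignoring the other components changes $\gamma_j/\sigma$ by at most $\zeta/2$.

Equation (1) now bounds the normalized edges $\gamma_j/\sigma$ of all non-exceptional coordinates.

| Coordinates | $U_c$ current | $W_c$ current |
|---|---|---|
| Unselected, in the current pool | $g_c$ | in $[g_{c+1}+\nu,\ g_{c+1}+2\nu]$ |
| In later pools | in $[0,\ g_{c+1}+2\nu]$ | in $[0,\ g_{c+1}]$ |
| In $P$ | $g_{c+1}$ | in $[g_{c+2},\ g_{c+1}]$ |
| Selected, in some $U_u$ | in $[-g_{c+1},\ 0]$ | in $[-g_{c+1},\ 0]$ |
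| Selected, in some $W_u$ | in $[-\nu,\ \nu]$ | in $[-\nu,\ \nu]$ |

The error is at most $\zeta/2+o(1)$ in the first row and $O(\zeta)$ in the others. In the fourth row, a free component gives $g_u-a_j/\sigma=O(\zeta)$. A dominant component pins $U_u$ only when that pool is completed, and then $(a_j-\bar a_{U_u})/\sigma=O(\zeta)$.

The first row contains at least $k$ coordinates. It exceeds the absolute value of every other row by at least $\nu-O(\zeta)>\nu/4$. A good round therefore selects either an exceptional coordinate or an unselected coordinate of the current pool. In the latter case the new coefficient satisfies (I2). A bad round only changes a coordinate that is then exceptional. This completes the induction.

**The reward of a myopic run.** Every good round has absolute edge at least $\sigma g_{S+1}$. After a coordinate is selected its edge is zero, and by Lemma 6 it needs $\Omega(T)$ rounds to become that large again. So each coordinate is selected in $O(1)$ good rounds. Bad rounds and rounds on exceptional coordinates thus number $o(T)$ and earn $o(1)$.

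The remaining rounds in the pools $W_u$ earn at most $\Lambda^2S\lambda/2+o(1)$. There are at most $\lceil T\delta/g_u\rceil$ remaining rounds in $U_u$, and each earns at most $\sigma^2(g_u+\zeta)^2/2$.

Let $\hat g$ be the decreasing step function that equals $g_1,g_2,\dots$ on consecutive intervals of lengths $\delta/g_1,\delta/g_2,\dots$. Since there are at most $\tau T$ rounds,
$$\limsup_{T\to\infty}G^{(\lfloor\tau T\rfloor)}\le\frac{\Lambda^2}2\Bigl(\int_0^\tau\hat g(s)^2\,ds+S\lambda+O(\zeta)\Bigr).\tag{6}$$
The integral is a Riemann sum. As $\delta\to0$ it tends to $\int_0^{u}g=1-(1+u)^{-1/2}$, where $u$ is determined by
$$\tau=\int_0^u\frac{dv}{g(v)}=\frac45\bigl((1+u)^{5/2}-1\bigr).$$
This limit equals $\varphi(\tau)$. Also $2g_2\to1$ as $\delta\to0$. Dividing (6) by (4), and choosing the constants in the stated order, proves part (a). ∎

### 3.5 Proof of Theorem 4

**The dataset.** Take two components, with $\log(\pi_1/\pi_2)=\Lambda^2(1/2+\kappa)$. Take a pool $P$ of length $\lambda$, pinned at levels $1/2$ and $0$. Add $N$ *decoy* coordinates. Given the component, they are independent of one another and of $P$, and each has exactly the same mean as a coordinate of $P$. Choose $N\ge2\tau TN_P/\eta$.

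A plan of length $T$ uses at most $T$ decoys, so it is a run on a pool dataset. Lemmas 6 and 8 give, for this distribution,
$$V_T=O(1),\qquad V_T\ge\frac{\Lambda^2}2(1-\lambda)^2\bigl(1-2e^{-\Lambda^2\kappa}\bigr)^2-o(1).\tag{7}$$

The training set consists of $n$ independent draws. For fixed $T$ there are finitely many plans and finitely many possible examples. So for $n$ large enough, with probability at least $1-\eta/2$, both of the following hold:

- the bounds (7) hold on the training set;
- every possible example has empirical frequency at least half its probability.

The base learner breaks ties against $P$, and otherwise by a uniformly random order fixed in advance.

**The pool $P$ stays hidden.** Condition on the labels, the components of the examples and the booster's coins. Fix $j\in P$. Its column is independent of the decoy columns and has the same law as each of them.

Consider an auxiliary run in which the rest of $P$ is deleted and $j$ is treated as one more decoy. By symmetry, $j$ is returned in that run with probability at most $\tau T/(N+1)$. If $j$ is the first coordinate of $P$ returned in the true run, then it is also returned in the auxiliary run. By a union bound, the booster sees some coordinate of $P$ with probability at most $\eta/2$.

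**Decoys are not enough.** Let $\mathbf a$ be supported on at most $\tau T$ decoys, whose means in the two components are $\mu_1=\sigma/2+O(1/T)$ and $\mu_2=O(1/T)$. Its exponential loss under the distribution is
$$L=\sum_{c=1}^2\pi_c\prod_j\cosh a_j\,(1-\mu_c\tanh a_j).$$
Adding a constant classifier can only increase $L$, because $y$ is uniform and independent of $\mathbf z$.

The sum is at least the geometric mean of its two terms, with weights $\beta=2/\tau$ and $1-\beta$. Write $t_j=|\tanh a_j|$. Coordinate $j$ contributes to the logarithm of this mean at least
$$\frac{t_j^2}2-(1+o(1))\frac{\beta\sigma}2t_j\ \ge\ -(1+o(1))\frac{\beta^2\sigma^2}8 .$$
The empirical loss is at least $L/2$, and $\pi_1\ge1/2$. Hence
$$-F(\mathbf a)\le\log4+(1-\beta)\Lambda^2\Bigl(\frac12+\kappa\Bigr)+\frac{\tau\beta^2\Lambda^2}8+o(1)\le\log4+\frac{\Lambda^2}2\Bigl(1-\frac1\tau+2\kappa\Bigr)+o(1).$$
Compare with (7), taking $\lambda$ and $\kappa$ small and then $\Lambda$ large. ∎

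## 4 Concluding remarks

In the worst case, neither near-perfect tracking of the best edge nor lookahead over a vanishing fraction of the horizon improves on greedy AdaBoost. Remembering which steps can be reversed lowers the exponent of $1/\varepsilon$ from five to one.

Our results concern the training objective and say nothing about test error. The hard training sets are at least exponentially large in $T$, and we do not know whether polynomial size suffices. Their exponential loss is also very small, so they do not decide the conjecture of [9] that greedy AdaBoost reaches *additive* accuracy $\varepsilon$ in $O(B^2/\varepsilon)$ rounds. It remains open whether the logarithms in Theorem 3 can be removed using only AdaBoost steps.

## Appendix: proofs of the upper bounds

Let $R=V_T$, which we may assume positive, and let $\mathbf a^*$ be the final state of an optimal plan. Differentiation shows that for $\alpha\ge0$,
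$$\log\cosh\alpha\ge\sqrt{1+\alpha^2}-1,\qquad \log\cosh\alpha\ge\tfrac12\alpha\tanh\alpha\ge\tfrac12\tanh^2\alpha.\tag{8}$$
So a step with reward $r$ has size at most $\sqrt{2r+r^2}$. This function is concave, which gives
$$\|\mathbf a^*\|_1\le B:=\sqrt{2TR+R^2}.$$
Write $\Delta=F(\mathbf a)-F(\mathbf a^*)$ for the reward still missing. It never increases. By convexity of $F$,
$$\Delta\le\sum_j\gamma_j(a_j^*-a_j).\tag{9}$$

### A.1 Proof of Theorem 1

We follow [9]. We may assume that $\Delta$ stays positive for $t$ rounds. Let $Q$ be $B$ plus the sum of the absolute step sizes so far. By (9), the greedy absolute edge satisfies $\gamma\ge\Delta/Q$. A step of size $\alpha$ and reward $r$ multiplies $\Delta^2Q$ by at most
$$\exp(-2r/\Delta+\alpha/Q)\le\exp\bigl((\alpha\gamma-2r)/\Delta\bigr)\le1,$$
by (8). Hence $\Delta^2Q\le R^2B$ throughout, and $r\ge\gamma^2/2\ge\Delta^6/(2R^4B^2)$.

Each step therefore increases $\Delta^{-5}$ by at least $5r/\Delta^6\ge5/(2R^4B^2)$. After $t$ steps,
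$$(R/\Delta)^5\ge1+\frac{5tR}{2B^2}=1+\frac{5t}{4T+2R}.\qquad∎$$

### A.2 Proof of Theorem 3

If all edges vanish, then $\Delta\le0$ by (9). So it suffices to count the rounds that end with $\Delta>\varepsilon R$, and we consider only that part of the run. Define
$$H=\sum_{j:\,a_j\ne0}\max\{|a_j|,2\rho\}\ \ge\ \|\mathbf a\|_1 .$$

Halving $\rho$ does not increase $H$. Neither does a retreat, because its step opposes $a_j$ and has size at most $\operatorname{artanh}\rho\le2\rho$. An advance of size $\alpha\ge\rho$ increases $H$ by at most $2\alpha$, and by (8) it earns $r\ge\alpha\rho/2$. Thus every round increases $H$ by at most $4r/\rho$.

Phase $i\ge1$ is the period with $\rho=\rho_i=2^{-i}$, and phase $0$ is empty. Let $\Delta_i$ and $H_i$ be the values at the end of phase $i$, and put $K_i=B+\vartheta H_i$. When a phase ends, all absolute edges are below $\rho_i$, and those of reversible coordinates are below $\vartheta\rho_i$. So (9) gives
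$$\Delta_i\le\rho_iK_i.\tag{10}$$
This also holds for $i=0$, since $R\le B$.

The reward in phase $i+1$ is at most $\Delta_i\le2\rho_{i+1}K_i$. Hence $H$ grows by at most $8K_i$ in that phase, and
$$K_{i+1}\le(1+1/J)K_i.$$

Let $i_0\ge0$ be the largest index with $\rho_{i_0}\ge R/B$. For $i\le i_0$ we have $H_i\le4R/\rho_i\le4B$. Since $\vartheta\le1/40$, this gives $K_i\le1.1B$. It follows that $K_i\le1.1eB\le3B$ for all $i\le i_0+J$.

If phase $i_0+J$ ended, (10) would give $\Delta\le6\cdot2^{-J}R\le\varepsilon R$. So all counted rounds lie in phases $i\le i_0+J$.

In phase $i$ each round earns at least $\vartheta^2\rho_i^2/2$, and the counted rounds together earn at most $\Delta_{i-1}\le6B\rho_i$. Their total number is therefore at most
$$\sum_{i\le i_0+J}\frac{12B}{\vartheta^2\rho_i}\le\frac{24\cdot2^JB^2}{\vartheta^2R}=O\Bigl(\frac{(T+R)\log^2(1/\varepsilon)}{\varepsilon}\Bigr).\qquad∎$$
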